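\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bl}{\succeq^B}

\begin{document}

\title{Efficiency with consent in dynamic many-to-many school choice: the exact domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the assignment of teachers who hold tenure, may work at several schools, and have path-independent choice functions. Amieva, Bonifacio, and Neme state that their $TREADA$ mechanism is efficient on this domain when everyone consents. We give a counterexample, find the exact scope of the statement, and prove a stronger theorem for a modified mechanism. To each domain of choice functions we attach an index equal to $0$, $1$, or $2$. On a domain closed under truncation, $TREADA$ is efficient with full consent if and only if the index is $0$, a condition weaker than the law of aggregate demand. It is then constrained-efficient for every pattern of partial consent as well. On such a domain, some mechanism is constrained-efficient and makes waivers safe, school by school, if and only if the index is at most $1$. That mechanism is unique, and it processes the schools in tiers. After a final exhaustive search, needed only at index $2$, it is constrained-efficient and weakly dominates every dynamically stable matching for all path-independent choice functions. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time mechanism is efficient and weakly dominates deferred acceptance on that whole domain.
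\end{abstract}

\section{Introduction}\label{sec:intro}

In school choice, respecting every priority can be costly: the deferred acceptance outcome may be dominated by another matching. \citet{kesten2010} proposed to recover the loss by asking applicants to waive priorities that are of no use to them. His efficiency-adjusted deferred acceptance mechanism ($EADA$) is well understood when each applicant takes one seat. This paper concerns teachers, who often take several, and who may give up two jobs in order to accept one.

We work in the model of \citet{abn}, which extends that of \citet{pereyra2013}. Teachers enter and leave over time, have tenure at the schools that employ them, and select sets of schools by path-independent choice functions. Assignments are compared in the partial order of \citet{blair1988}. \citet{abn} introduce the Tenure-Respecting Deferred Acceptance mechanism ($TRDA$), which finds the best dynamically stable matching for teachers, and an efficiency-adjusted version of it ($TREADA$). Their Theorem 4 states that $TREADA$ dominates every dynamically stable mechanism, agrees with $TRDA$ if nobody consents, and is efficient if everybody consents. It does not address efficiency under partial consent.

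Our starting point is that the efficiency statement is false at that level of generality. In Example \ref{ex:fail}, with four teachers and three schools, $TREADA$ leaves a seat empty although an unassigned teacher wants it. Two questions follow. On which domains does $TREADA$ work? And on which domains can any mechanism do what $TREADA$ was designed to do?

One directed graph answers both. Draw an arc from school $x$ to school $y$ if an offer from $x$ can make a teacher drop $y$. If one offer can make her drop two schools at once, the two arcs form a \emph{fork}. The \emph{index} of a domain is the largest number of branches of a single fork from which a directed path leads back to the fork's origin. Our results are as follows.

\begin{itemize}
\item At index $0$, $TREADA$ is efficient under full consent and constrained-efficient under every partial consent. Index $0$ means that schools can be given positive weights, such as teaching hours, so that larger menus never lead a teacher to choose a smaller total weight. This includes the law of aggregate demand, and it allows a full-time job to replace two half-time jobs.

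\item At index $1$, $TREADA$ fails on every domain closed under truncation. A \emph{tiered} mechanism, which removes interrupters in an order given by the graph, succeeds. At index $0$ or $1$ it is the only constrained-efficient mechanism with \emph{safe waivers}: a teacher who waives her priority at a school and is left wanting that school would also be left wanting it without that waiver.

\item At index $2$, no mechanism on a domain closed under truncation is constrained-efficient and has safe waivers.
\end{itemize}

If a closing round of exhaustive search is added, the tiered mechanism has all the properties in Theorem 4 of \citet{abn} on the entire path-independent domain, and it is constrained-efficient for every partial consent. That extension is easy, and the round is idle at index $0$ or $1$. We also show that it has no fast substitute unless $\mathrm P=\mathrm{NP}$: deciding whether the $TRDA$ outcome is efficient is coNP-complete, even when each teacher finds at most four schools acceptable.

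When applicants take one seat each, our positive results have known counterparts. \citet{kesten2010} proves that $EADA$ is efficient under full consent and that consenting does not hurt. \citet{tangyu2014} prove constrained efficiency under partial consent. \citet{dgy2019} characterize a constrained-efficient rule by the incentive to consent, and Theorem \ref{thm:unique} follows their idea. Our notion of a $W$-dominant matching is modeled on the priority-efficient matchings of \citet{reny2022} and is related to the optimality notion of \citet{tangzhang2021}. Other work keeps unit demand and generalizes the schools' side. \citet{em2020} allow substitutable priorities that satisfy the law of aggregate demand, and \citet{ko2026} establish constrained efficiency for partially ordered priorities. \citet{oa2026} show, also with unit demand, that constrained efficiency and the incentive to consent conflict with selecting a fully efficient improvement whenever the waivers permit one. Forks cannot occur in any of these models.

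Our main tool, Lemma \ref{lem:block}, is a relative of the Blocking Lemma \citep{gs1985,mmno2010}. It locates a blocking pair at a prescribed step of deferred acceptance and in a prescribed tier. The idea of replacing cardinality by weight in the law of aggregate demand \citep{alkan2002,hm2005} goes back to \citet{fleiner2003}. On the computational side, \citet{bc2022} show that testing the Pareto optimality of a given many-to-many matching is coNP-complete under lexicographic preferences. Our hardness result concerns Blair's order, the welfare of one side, and the deferred acceptance outcome itself.

Section \ref{sec:prelim} sets out the model. Section \ref{sec:tier} defines the index and the tiered mechanism. Section \ref{sec:pos} contains the positive results, and Section \ref{sec:neg} shows that they are sharp. Section \ref{sec:final} concludes. The proofs are in Appendix \ref{app}.

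\section{Preliminaries}\label{sec:prelim}

Fix a period $t$. There are a finite set $S$ of schools and a finite set $I$ of teachers present in that period. School $s$ has a quota $q_s\geq1$ and a strict priority order $>_s$ on $I$. Teacher $i$ has a choice function $C_i$, with $C_i(A)\subseteq A$ for $A\subseteq S$. All choice functions in this paper are \textbf{path-independent}: $C_i(A\cup A')=C_i(C_i(A)\cup A')$ for all $A,A'\subseteq S$. By \citet{am1981}, this is equivalent to the following two conditions together:
\begin{itemize}
\item \textbf{substitutability}: if $A\subseteq A'$, then $C_i(A')\cap A\subseteq C_i(A)$;
\item \textbf{consistency}: if $C_i(A')\subseteq A\subseteq A'$, then $C_i(A)=C_i(A')$.
\end{itemize}
School $s$ is \textbf{acceptable} to $i$ if $s\in C_i(\{s\})$. The \textbf{law of aggregate demand} requires $|C_i(A)|\leq|C_i(A')|$ whenever $A\subseteq A'$. We do not assume it.

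For disjoint $U,Y\subseteq S$ with $U\neq\emptyset$, let $\langle U,Y\rangle$ be the choice function that selects $U$ from $A$ if $U\subseteq A$, and selects $A\cap(U\cup Y)$ otherwise. It is path-independent.\footnote{An available school of $U$ is always chosen. An available school of $Y$ is chosen exactly when some school of $U$ is missing, and that school is still missing from smaller menus. This gives substitutability. Removing unchosen schools does not change which schools of $U$ are available, which gives consistency.} A teacher with choice function $\langle\{s\},\emptyset\rangle$ \textbf{wants only} $s$.

Let $E=I\times S$. For $F\subseteq E$, write $F(i)$ for the schools paired with $i$ in $F$, and $F(s)$ for the teachers paired with $s$. The function $C(F)=\{(i,s):s\in C_i(F(i))\}$ is path-independent on $E$. A \textbf{matching} is a set $\mu\subseteq E$ with $|\mu(s)|\leq q_s$ for every $s$. It is \textbf{individually rational} if $C(\mu)=\mu$. Its set of \textbf{desired pairs} is
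\[
D(\mu)=\{e\in E\setminus\mu:\ e\in C(\mu\cup\{e\})\}.
\]
It is \textbf{non-wasteful} if $|\mu(s)|=q_s$ whenever $(i,s)\in D(\mu)$. We write $\nu\bl\mu$ if $\nu=C(\nu\cup\mu)$, which implies that $\nu$ is individually rational. If in addition $\nu\neq\mu$, then $\nu$ \textbf{dominates} $\mu$. A matching that no matching dominates is \textbf{efficient}.

A \textbf{dynamic problem} consists of these data and the previous matching $\mu^{t-1}$, restricted to $I$ and assumed individually rational. The teachers in $\mu^{t-1}(s)$ have \textbf{tenure} at $s$. A matching $\mu$ is \textbf{dynamically rational} if $\mu\bl\mu^{t-1}$. A pair $(i,s)\in D(\mu)$ is a \textbf{justified claim} if $i>_sj$ for some $j\in\mu(s)$ without tenure at $s$. A matching is \textbf{dynamically stable} if it is dynamically rational and non-wasteful and has no justified claim.

The \textbf{derived priority} $\gg_s$ puts the teachers with tenure at $s$ first, and follows $>_s$ within each of the two groups. Let
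\[
J(\mu)=\{(i,s)\in D(\mu):\ i\gg_sj\text{ for some }j\in\mu(s)\}.
\]
If $\mu$ is dynamically rational, no pair of $\mu^{t-1}$ is desired (Lemma \ref{lem:D}), so $J(\mu)$ is exactly the set of justified claims.

The \textbf{$s$-truncation} of $C_i$ is the function $A\mapsto C_i(A\setminus\{s\})$. We refer to this operation as \emph{deleting} the pair $(i,s)$. For $X\subseteq E$, the \textbf{run of $TRDA$ with $X$ deleted} starts from $R_0=\emptyset$. At step $p\geq1$ the teachers make the proposals
\[
P_p=C\bigl(E\setminus(X\cup R_{p-1})\bigr).
\]
Each school $s$ holds its $q_s$ highest proposers according to $\gg_s$, or all of them if there are fewer, and rejects the others. Let $H_p$ be the set of held pairs, and let $R_p=R_{p-1}\cup(P_p\setminus H_p)$. The run ends at the first step without a rejection. We write $\mu_X$ for the pairs then held and $R$ for the set of all rejected pairs. The $TRDA$ outcome is $\mu_\emptyset$.

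Following \citet{kesten2010}, $(i,s)$ is an \textbf{interrupter pair} of a run if $s$ begins to hold $i$ at some step $p$, rejects her at a step $p'>p$, and rejects another teacher at one of the steps $p,\dots,p'-1$.

Consent is described by a \textbf{waiver set} $W\subseteq E$, where $(i,s)\in W$ means that $i$ allows her priority at $s$ to be violated. In \citet{abn} a teacher consents at all schools or at none, which is the case $W=I'\times S$ with $I'\subseteq I$. Full consent is $W=E$. A \textbf{mechanism} $\varphi$ selects a matching for each dynamic problem and waiver set. When the problem is fixed we write $\varphi(W)$.

\begin{definition}
A matching is \textbf{$W$-stable} if it is dynamically rational and non-wasteful and all its justified claims lie in $W$. It is \textbf{$W$-efficient} if it is $W$-stable and no $W$-stable matching dominates it. A mechanism $\varphi$ is \textbf{constrained-efficient} if $\varphi(W)$ is $W$-efficient for every problem and every $W$.
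\end{definition}

Thus $\emptyset$-stability is dynamic stability. Every $E$-efficient matching is efficient (Lemma \ref{lem:max}).

\begin{definition}
A mechanism $\varphi$ has \textbf{safe waivers} if, for every problem, every $W$, and every $e\in W$,
\[
e\in D(\varphi(W))\quad\text{implies}\quad e\in D(\varphi(W\setminus\{e\})).
\]
\end{definition}

For a teacher who wants only one school, this says exactly that her waiver does not hurt her. For other teachers it concerns only the school at which the waiver is given. Section \ref{sec:final} shows that protecting the whole assignment is incompatible with constrained efficiency, even under the law of aggregate demand.

A \textbf{domain} $\mathcal D$ is a set of path-independent choice functions on $S$. The problems \emph{on $\mathcal D$} are all dynamic problems whose choice functions belong to $\mathcal D$, with any number of teachers and any quotas, priorities, and previous matching. A domain is \textbf{closed under truncation} if it contains every $s$-truncation of each of its members.

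\section{The tiered efficiency-adjusted mechanism}\label{sec:tier}

$TREADA$ runs $TRDA$, deletes the waived interrupter pairs that are rejected last, and repeats until no waived interrupter pair remains. The next example shows what can go wrong.

\begin{example}\label{ex:fail}
There are three schools $x,y,z$ with one seat each, and four teachers $a,b,k,d$. Nobody has tenure and everybody consents. Teacher $k$ wants only $x$, teacher $d$ wants only $z$, and
\[
C_a=\langle\{x\},\{y,z\}\rangle,\qquad C_b=\langle\{y\},\{x,z\}\rangle .
\]
The priorities are as follows, where here and below unlisted teachers come last:
\[
>_x:\ b,k,a\qquad\quad >_y:\ a,b\qquad\quad >_z:\ b,d,a.
\]
The table shows the proposals in the $TRDA$ run, with rejected teachers in brackets.
\begin{center}
\begin{tabular}{cccc}
 & $x$ & $y$ & $z$\\ \hline
Step 1 & $k\ [a]$ & $b$ & $d$\\
Step 2 & $k$ & $a\ [b]$ & $d\ [a]$\\
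Step 3 & $b\ [k]$ & $a$ & $b\ [d]$\\
Step 4 & $b$ & $a$ & $b$
\end{tabular}
\end{center}
Both $(k,x)$ and $(d,z)$ are interrupter pairs rejected at Step 3, so $TREADA$ deletes both. The next run has no rejection, and the outcome is $\{(a,x),(b,y)\}$. It is dominated by $\{(a,x),(b,y),(d,z)\}$.\footnote{The proof of Lemma 4 in \citet{abn} follows a chain of displaced teachers from the interrupter's school and takes the chain to close at that school. Here the chain from $z$ enters a cycle through $y$ and $x$ and never comes back. The other assertions of their Theorem 4 are not affected.}\hfill$\Diamond$
\end{example}

The priority of $d$ at $z$ looks useless in the first run, but it is not. Once $(k,x)$ is deleted, teacher $b$ obtains $y$ and releases two seats, one of them at $z$. So $x$ and $y$ should be dealt with before $z$. The following definition records such dependencies.

\begin{definition}
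Let $\mathcal D$ be a domain. A pair $(x,Y)$ is an \textbf{exchange} if there are $C'\in\mathcal D$ and $B\subseteq S\setminus\{x\}$ such that
\[
C'(B)=B\qquad\text{and}\qquad\emptyset\neq Y\subseteq B\setminus C'(B\cup\{x\}).
\]
The \textbf{exchange graph} has vertex set $S$ and an arc $x\to y$ for each exchange $(x,\{y\})$. An exchange $(x,\{y,z\})$ with $y\neq z$ is a \textbf{fork} with \textbf{branches} $y$ and $z$. A branch \textbf{returns} if the graph has a directed path from it to $x$. The \textbf{index} of $\mathcal D$ is the largest number of returning branches of a fork, and is $0$ if there is no fork.
\end{definition}

The exchange graph and the index of a problem are those of the set $\{C_i:i\in I\}$. The index of a problem on $\mathcal D$ is at most the index of $\mathcal D$. For weights $(w_s)_{s\in S}$, write $w(A)=\sum_{s\in A}w_s$.

\begin{proposition}\label{prop:weights}
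A domain $\mathcal D$ has index $0$ if and only if there are positive weights such that $w(C'(A))\leq w(C'(A'))$ for all $C'\in\mathcal D$ and all $A\subseteq A'\subseteq S$. It has no fork if and only if all its members satisfy the law of aggregate demand.
\end{proposition}
\begin{proof}See Appendix \ref{app}.\end{proof}

The \textbf{tiers} of a problem are the strongly connected components $S_1,\dots,S_L$ of its exchange graph, numbered by some fixed rule so that no arc leads to a component with a smaller number. They can be read off the tables of the choice functions, and they do not depend on priorities, quotas, tenure, or consent. A pair $(i,s)$ belongs to the tier of $s$. Table \ref{tab:mech} defines the \textbf{tiered mechanism} $\varphi^*$.

\begin{table}[ht]
\centering
\begin{tabular}{l p{10.6cm}}\hline
\textbf{Input:} & A dynamic problem, a waiver set $W$, and the tiers $S_1,\dots,S_L$. Set $X_0=\emptyset$.\\[4pt]
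\textbf{Round $r\geq0$} & Run $TRDA$ with $X_r$ deleted, and call the outcome $\mu_r$. If no interrupter pair of this run is in $W$, go to the closing round. Otherwise take the first tier that contains an interrupter pair in $W$. Among the interrupter pairs in $W$ of that tier, add to $X_r$ those rejected at the latest step. Call the resulting set $X_{r+1}$.\\[4pt]
\textbf{Closing round} & Let $\mu_n$ be the outcome of the last run. Among the matchings $\nu\bl\mu_n$ with $J(\nu)\subseteq W$, return one that is maximal for $\bl$, selected by a fixed rule.\\ \hline
\end{tabular}
\caption{The tiered mechanism}\label{tab:mech}
\end{table}

$TREADA$ is the same procedure with all schools in a single tier and no closing round. We use this description to define it for every $W\subseteq E$.

In Example \ref{ex:fail} the forks are $(x,\{y,z\})$ and $(y,\{x,z\})$, and no arc leaves $z$. The index is $1$, and the tiers are $\{x,y\}$ and $\{z\}$. The tiered mechanism deletes only $(k,x)$ and reaches the efficient matching $\{(a,x),(b,y),(d,z)\}$.

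\section{Efficiency for every pattern of consent}\label{sec:pos}

At index $0$ or $1$ we obtain more than $W$-efficiency. The outcome is weakly better for every teacher than each matching in a natural comparison class.

\begin{definition}
An individually rational matching $\mu$ with $J(\mu)\subseteq W$ is \textbf{$W$-dominant} if $\mu\bl\nu$ for every individually rational matching $\nu$ with $J(\nu)\subseteq W\cap D(\mu)$.
\end{definition}

In words, a competing matching may violate any waived priority whose holder is left wanting the school under $\mu$, and it is still weakly worse than $\mu$ for all teachers.

\begin{theorem}\label{thm:main}
Consider a dynamic problem with path-independent choice functions and any waiver set $W$.
\begin{enumerate}
\item[(i)] The matching $\varphi^*(W)$ is $W$-efficient, and $\varphi^*(W)\bl\mu$ for every dynamically stable $\mu$. It is the $TRDA$ outcome if $W=\emptyset$, and it is efficient if $W=E$.
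\item[(ii)] If the problem has index at most $1$, there is exactly one $W$-dominant matching, and it is $\varphi^*(W)$. The closing round then changes nothing, so, given the tiers, at most $|W|+1$ runs of $TRDA$ are needed.
\item[(iii)] If the problem has index $0$, the outcome of $TREADA$ is $\varphi^*(W)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app}.\end{proof}

Part (i) follows quickly from the closing round, and the substance lies in (ii) and (iii). In particular, at index at most $1$ the outcome does not depend on the rule used to number the tiers. The uniqueness in (ii) also leads to an axiomatic characterization.

\begin{theorem}\label{thm:unique}
On any domain of index at most $1$, the tiered mechanism is the unique constrained-efficient mechanism with safe waivers.
\end{theorem}
\begin{proof}See Appendix \ref{app}.\end{proof}

Weak domination of $TRDA$ is not among the axioms. It follows from them.

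\section{The limits of efficiency with consent}\label{sec:neg}

The restrictions on the index in Theorem \ref{thm:main}(iii) and Theorem \ref{thm:unique} are necessary, domain by domain. The only richness we ask for is closure under the truncations that $TREADA$ itself performs.

\begin{theorem}\label{thm:exact}
Let $\mathcal D$ be a domain closed under truncation.
\begin{enumerate}
\item[(i)] The following are equivalent: (a) $\mathcal D$ has index $0$; (b) $TREADA$ is constrained-efficient on $\mathcal D$; (c) with full consent, $TREADA$ is efficient at every problem on $\mathcal D$; (d) with full consent, $TREADA$ is non-wasteful at every problem on $\mathcal D$.
\item[(ii)] There is a constrained-efficient mechanism with safe waivers on $\mathcal D$ if and only if $\mathcal D$ has index at most $1$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app}.\end{proof}

The impossibility in (ii) involves the consent of just two teachers, each of whom wants only one school. It therefore also holds when teachers must consent at all schools or at none.

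A \textbf{unit-demand} choice function selects the best available school from a ranked list of acceptable schools. If a domain contains all of these, its exchange graph is complete and every branch returns. Its index is then $0$ if it has no fork and $2$ otherwise. Proposition \ref{prop:weights} and Theorem \ref{thm:exact} give the following.

\begin{corollary}
Let $\mathcal D$ be closed under truncation and contain all unit-demand choice functions. The following are equivalent: every member of $\mathcal D$ satisfies the law of aggregate demand; $TREADA$ with full consent is efficient on $\mathcal D$; some constrained-efficient mechanism on $\mathcal D$ has safe waivers.
\end{corollary}

One might give up safe waivers and look for a better order of deletion that restores efficiency for all path-independent choice functions. The next result rules out every polynomial-time repair, unless $\mathrm P=\mathrm{NP}$.

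\begin{theorem}\label{thm:hard}
Consider problems in which each teacher has at most four acceptable schools and her path-independent choice function is given by its table on those schools. Deciding whether the $TRDA$ outcome $\mu_\emptyset$ is efficient is coNP-complete, even without tenure. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds an efficient matching $\nu\bl\mu_\emptyset$ for every such problem.
\end{theorem}
\begin{proof}See Appendix \ref{app}.\end{proof}

\section{Final remarks}\label{sec:final}

Path-independence suffices for dynamic stability but not for Kesten's adjustment. A teacher who trades two jobs for one causes no difficulty by herself. What matters is whether the schools she leaves can lead back, through the choices of teachers, to the school she joins. If neither can, $TREADA$ works. If at most one can, it is enough to change the order of deletion. If both can, constrained efficiency conflicts with safe waivers on any domain closed under truncation.

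Our notion of safety applies school by school. It is tempting to require instead that adding a waiver leave the teacher's entire assignment weakly better in Blair's order. No constrained-efficient mechanism meets that requirement on the domain defined by the law of aggregate demand.

\begin{example}
Schools $x,y,z$ have one seat each, and nobody has tenure. Teachers $a$ and $b$ have unit demand, with lists $x,z,y$ and $y,x$. Teacher $h$ takes $x$ whenever it is available, together with the first available school on the list $y,z$. The law of aggregate demand holds. The priorities are
\[
>_x:\ b,h,a\qquad\quad>_y:\ a,b,h\qquad\quad>_z:\ h,a.
\]
$TRDA$ rejects $(a,x)$ and $(h,y)$ at Step 1, $(a,z)$ at Step 2, $(b,y)$ at Step 3, and $(h,x)$ at Step 4. The last two are interrupter pairs. For $W_1=\{(h,x)\}$ and $W_2=\{(b,y)\}$ we obtain
\[
\varphi^*(W_1)=\{(a,x),(b,y),(h,z)\},\qquad\varphi^*(W_2)=\{(a,z),(b,x),(h,y)\}.
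\]
In both cases $W_j\subseteq D(\varphi^*(W_j))$, so by Theorem \ref{thm:main}(ii) no other matching is $W_j$-efficient. Under $W_1\cup W_2$, teacher $b$ is weakly better off than under $W_1$ only if she receives $y$. Teacher $h$ is weakly better off than under $W_2$ only if she too receives $y$. They cannot both have it.\hfill$\Diamond$
\end{example}

All our results take the reported choice functions and the previous matching as given, and they apply in each period separately. We have not studied misreporting, or the effect of a waiver on assignments in later periods.

\appendix
\section{Appendix}\label{app}

We begin with four lemmas that need no assumption on the index. The first three are standard facts about path-independent choice and deferred acceptance \citep[see][]{roth1984,blair1988}, proved here in the form we use.

\begin{lemma}\label{lem:D}
For every $F\subseteq E$ we have $D(C(F))\cap F=\emptyset$. If $\mu$ and $\nu$ are individually rational, then $C(E\setminus D(\nu))=\nu$, and
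\[
\nu\bl\mu\iff D(\nu)\subseteq D(\mu)\iff D(\nu)\cap\mu=\emptyset .
\]
In particular, $\bl$ is a partial order on individually rational matchings.
\end{lemma}
\begin{proof}
If $e\in F$, consistency gives $C(C(F)\cup\{e\})=C(F)$, so $e\notin D(C(F))$.

Let $e\in C(E\setminus D(\nu))$. Since $\nu\subseteq E\setminus D(\nu)$, substitutability gives $e\in C(\nu\cup\{e\})$. As $e\notin D(\nu)$, we have $e\in\nu$. Consistency now gives $C(E\setminus D(\nu))=C(\nu)=\nu$.

Suppose $\nu\bl\mu$ and $e\in D(\nu)$. By the first assertion, $e\notin\nu\cup\mu$. Also $e\in C(\nu\cup\{e\})=C(\nu\cup\mu\cup\{e\})$, so $e\in D(\mu)$ by substitutability. Next, $D(\nu)\subseteq D(\mu)$ plainly implies $D(\nu)\cap\mu=\emptyset$. Finally, if $D(\nu)\cap\mu=\emptyset$, then $\nu\subseteq\nu\cup\mu\subseteq E\setminus D(\nu)$, and consistency gives $C(\nu\cup\mu)=\nu$.
\end{proof}

\begin{lemma}\label{lem:run}
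The run of $TRDA$ with $X$ deleted has the following properties.
\begin{enumerate}
\item[(a)] If $(k,s)\in R_p$, then $H_p(s)$ consists of $q_s$ teachers, all above $k$ in $\gg_s$.
\item[(b)] $D(\mu_X)\setminus X=R$ and $J(\mu_X)\subseteq X$.
\item[(c)] If $R_p(s)\neq\emptyset$ and $(i,s)\in H_p\cap R$, then $(i,s)$ is an interrupter pair rejected after step $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
By substitutability, held proposals are repeated: $H_p\subseteq P_{p+1}$. Statement (a) holds at the step at which $k$ is rejected, and hence at all later steps.

(b) We have $\mu_X=C(E\setminus(X\cup R))$. So $\mu_X$ is individually rational, and $D(\mu_X)\subseteq X\cup R$ by Lemma \ref{lem:D}. A pair $e$ rejected at step $p$ was chosen from $E\setminus(X\cup R_{p-1})$, which contains $\mu_X$. Thus $e\in D(\mu_X)\setminus X$ by substitutability. By (a), no pair of $R$ lies in $J(\mu_X)$.

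(c) Let $p_0\leq p$ be the step at which $i$ first proposes to $s$. She is held from step $p_0$ through step $p$ and is rejected later. If the first rejection by $s$ occurs at one of the steps $p_0,\dots,p$, we are done. Otherwise it occurs before $p_0$, so $s$ is full after step $p_0-1$. The arrival of $i$ then causes another teacher to be rejected at step $p_0$.
\end{proof}

\begin{lemma}\label{lem:opt}
If $\nu$ is an individually rational matching with $\nu\cap X=\emptyset$ and $J(\nu)\subseteq X$, then $\mu_X\bl\nu$. Consequently, for any ordered partition of $S$ used as tiers in Table \ref{tab:mech},
\[
\mu_n\bl\dots\bl\mu_0\bl\mu^{t-1}\qquad\text{and}\qquad J(\mu_r)\subseteq X_r\subseteq W\ \text{ for all }r .
\]
\end{lemma}
\begin{proof}
Suppose the run rejects a pair of $\nu$, and let $(k,s)\in\nu$ be rejected at the earliest such step $p$. By Lemma \ref{lem:run}(a), some $i\in H_p(s)\setminus\nu(s)$ satisfies $i\gg_sk$. Since $\nu\subseteq E\setminus(X\cup R_{p-1})$, substitutability gives $(i,s)\in D(\nu)$. Hence $(i,s)\in J(\nu)\subseteq X$, which is impossible for a proposal. So $\nu$ is disjoint from $X\cup R$, and therefore from $D(\mu_X)$. Lemma \ref{lem:D} gives $\mu_X\bl\nu$.

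The inclusions follow from Lemma \ref{lem:run}(b) and the construction. Each pair of $X_{r+1}$ is in $X_r$ or is rejected in round $r$, so $\mu_r\cap X_{r+1}=\emptyset$. The first part then gives $\mu_{r+1}\bl\mu_r$. Finally, a teacher with tenure at $s$ is among the first $q_s$ in $\gg_s$, so $s$ never rejects her. Thus $D(\mu_0)\cap\mu^{t-1}=\emptyset$, and $\mu_0\bl\mu^{t-1}$.
\end{proof}

\begin{lemma}\label{lem:max}
A matching is $W$-efficient if and only if it is maximal for $\bl$ among the dynamically rational matchings $\nu$ with $J(\nu)\subseteq W$. In particular, every $E$-efficient matching is efficient.
\end{lemma}
\begin{proof}
Let $\mu$ be maximal, and suppose a school $s$ with a vacant seat is desired. Let $i$ be the highest teacher in $\gg_s$ who desires it, and put $\nu=C(\mu\cup\{(i,s)\})$. This is a matching that dominates $\mu$, so $D(\nu)\subseteq D(\mu)$. The only pair of $\nu\setminus\mu$ is $(i,s)$, and nobody above $i$ desires $s$. Hence $J(\nu)\subseteq J(\mu)\subseteq W$, contrary to maximality. So $\mu$ is non-wasteful, and thus $W$-efficient.

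Conversely, a $W$-stable matching that is not maximal is dominated by a maximal one, which we have just shown to be $W$-stable. For the last assertion, note that a matching that dominates a dynamically rational one is dynamically rational.
\end{proof}

Call an ordered partition $(S_1,\dots,S_L)$ of $S$ \textbf{admissible} for a set of choice functions if there are positive weights such that, for each $C'$ in the set and each $\ell$,
\begin{equation}\label{eq:adm}
w(C'(A)\cap S_\ell)\leq w(C'(A')\cap S_\ell)\quad\text{whenever }A\subseteq A'\text{ and }A'\setminus A\subseteq S_\ell\cup\dots\cup S_L .
\end{equation}
It suffices to check \eqref{eq:adm} for $A'=A\cup\{x\}$ with $x\notin A$. In that case put $B=C'(A)$ and $Y=B\setminus C'(B\cup\{x\})$. Then $C'(B)=B$ and $C'(A')=C'(B\cup\{x\})$. If $x$ is not chosen from $B\cup\{x\}$, consistency gives $Y=\emptyset$. Therefore
\begin{equation}\label{eq:one}
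\text{either }C'(A')\supseteq C'(A),\text{ or }(x,Y)\text{ is an exchange and }C'(A')=(C'(A)\setminus Y)\cup\{x\}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:weights}]
Suppose the weights exist, and let $(x,Y)$ be an exchange arising from $C'$ and $B$. Then
\[
w(B)\leq w(C'(B\cup\{x\}))\leq w(B)-w(Y)+w_x,
\]
so $w(Y)\leq w_x$. Weights thus decrease weakly along arcs, and strictly from the origin of a fork to each branch. Hence no branch returns. With unit weights, the same inequality shows that the law of aggregate demand excludes forks.

Conversely, suppose the index is $0$. Number the strongly connected components $S_1,\dots,S_L$ so that no arc leads to a smaller number, and put $w_s=|S|^{-\ell}$ for $s\in S_\ell$. Let $(x,Y)$ be an exchange with $x\in S_\ell$. If $|Y|=1$, then $w(Y)\leq w_x$. If $|Y|\geq2$, each member of $Y$ is a branch that does not return, so it lies in a later component. Then $w(Y)\leq|S|\cdot|S|^{-\ell-1}=w_x$. Monotonicity follows from \eqref{eq:one}. If there is no fork, then $|Y|=1$ for every exchange, and \eqref{eq:one} gives the law of aggregate demand.
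\end{proof}

\begin{lemma}\label{lem:adm}
If a problem has index at most $1$, its tiers form an admissible partition. If it has index $0$, the partition with the single class $S$ is also admissible.
\end{lemma}
\begin{proof}
The second statement follows from Proposition \ref{prop:weights}. For the first, take unit weights and consider the second alternative of \eqref{eq:one}. If $x$ lies in a tier after $S_\ell$, then $Y\cap S_\ell=\emptyset$. If $x\in S_\ell$, then $|Y\cap S_\ell|\leq1$, since two members would be two returning branches of a fork. In both cases \eqref{eq:adm} holds.
\end{proof}

In the next three lemmas, the tiers are the classes of any ordered partition that is admissible for $\{C_i:i\in I\}$.

\begin{lemma}\label{lem:block}
Let $\nu$ be an individually rational matching, and consider the run with $X\subseteq D(\nu)$ deleted. Suppose $R\not\subseteq D(\nu)$. Let $S_\ell$ be the first tier that contains a pair of $R\setminus D(\nu)$, and let $e$ be such a pair of that tier, rejected at step $p$. Then there is $(i,s)\in J(\nu)\cap H_p$ with $s\in S_\ell$ and $R_p(s)\neq\emptyset$.
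\end{lemma}
\begin{proof}
Put
\[
F=E\setminus(D(\nu)\cup R_{p-1}),\qquad Z=C(F).
\]
The set $E\setminus D(\nu)$ is obtained from $F$ by adding pairs of $R\setminus D(\nu)$, all of which lie in tier $\ell$ or later. By Lemma \ref{lem:D}, the choice from $E\setminus D(\nu)$ is $\nu$. Summing \eqref{eq:adm} over the teachers gives
\begin{equation}\label{eq:count}
\sum_{s\in S_\ell}w_s|Z(s)|\ \leq\ \sum_{s\in S_\ell}w_s|\nu(s)| .
\end{equation}
The set $F$ is contained in $E\setminus D(\nu)$ and, since $X\subseteq D(\nu)$, also in $E\setminus(X\cup R_{p-1})$. Substitutability therefore gives
\begin{equation}\label{eq:Z}
(\nu\cup P_p)\cap F\subseteq Z .
\end{equation}

Suppose the conclusion fails. We show that $|Z(s)\setminus R_p(s)|\geq|\nu(s)|$ for every $s\in S_\ell$.

\noindent\textbf{Case 1: $\nu(s)\cap R_p(s)=\emptyset$.} Then $\nu(s)\subseteq F(s)$, and \eqref{eq:Z} gives $\nu(s)\subseteq Z(s)\setminus R_p(s)$.

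\noindent\textbf{Case 2: there is $k\in\nu(s)\cap R_p(s)$.} By Lemma \ref{lem:run}(a), $H_p(s)$ consists of $q_s$ teachers above $k$. If one of them desired $s$ at $\nu$, the conclusion would hold. So $H_p(s)\subseteq F(s)$, and \eqref{eq:Z} gives $H_p(s)\subseteq Z(s)\setminus R_p(s)$. This suffices because $q_s\geq|\nu(s)|$.

Finally, $e\in P_p\cap F$, so $e\in Z\cap R_p$. Hence $|Z(s)|\geq|\nu(s)|$ for all $s\in S_\ell$, with strict inequality at the school of $e$. This contradicts \eqref{eq:count}.
\end{proof}

\begin{lemma}\label{lem:step}
Consider rounds $0,\dots,n$ of Table \ref{tab:mech}. Let $\nu$ be an individually rational matching with $X_r\subseteq D(\nu)$ and $J(\nu)\subseteq W\cap D(\mu_r)$. If $r<n$, then $X_{r+1}\subseteq D(\nu)$. If $r=n$, then $\mu_n\bl\nu$.
\end{lemma}
\begin{proof}
Let $R$ be the set of pairs rejected in round $r$. The set $X_r\cup R$ contains $D(\mu_r)$ and, if $r<n$, also $X_{r+1}$. So both assertions hold if $R\subseteq D(\nu)$.

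Otherwise, let $S_\ell$ be the first tier that contains a pair of $R\setminus D(\nu)$, and let $p$ be the last step at which such a pair of that tier is rejected. Take $(i,s)$ from Lemma \ref{lem:block}. By hypothesis it lies in $W\cap D(\mu_r)$. Being a proposal, it is not in $X_r$, so it lies in $R$ by Lemma \ref{lem:run}(b). By Lemma \ref{lem:run}(c), it is an interrupter pair of tier $\ell$ rejected after step $p$.

Thus $r<n$, and the pairs of $X_{r+1}\setminus X_r$ either lie in a tier before $S_\ell$, or lie in $S_\ell$ and are rejected after step $p$. By the choice of $\ell$ and $p$, they all belong to $D(\nu)$.
\end{proof}

\begin{lemma}\label{lem:dom}
The matching $\mu_n$ is the unique $W$-dominant matching. No matching $\nu$ with $J(\nu)\subseteq W$ dominates it.
\end{lemma}
\begin{proof}
By Lemmas \ref{lem:D} and \ref{lem:opt}, $J(\mu_n)\subseteq W$ and $D(\mu_n)\subseteq D(\mu_r)$ for every $r$. Let $\nu$ be individually rational with $J(\nu)\subseteq W\cap D(\mu_n)$. Starting from $X_0=\emptyset$, Lemma \ref{lem:step} applies in each round in turn and yields $\mu_n\bl\nu$. So $\mu_n$ is $W$-dominant.

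Now let $\nu$ be any $W$-dominant matching, and suppose $X_r\subseteq D(\nu)$, as holds for $r=0$. Then $J(\mu_r)\subseteq X_r\subseteq W\cap D(\nu)$, so $\nu\bl\mu_r$. It follows that
\[
J(\nu)\subseteq W\cap D(\nu)\subseteq W\cap D(\mu_r),
\]
and Lemma \ref{lem:step} applies. By induction we reach $r=n$, where we obtain both $\nu\bl\mu_n$ and $\mu_n\bl\nu$. Hence $\nu=\mu_n$.

Lastly, if $\nu\bl\mu_n$ and $J(\nu)\subseteq W$, then $J(\nu)\subseteq W\cap D(\mu_n)$. So $\mu_n\bl\nu$, and $\nu=\mu_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The sets $X_r$ increase strictly within $W$, so $n\leq|W|$.

(i) By Lemma \ref{lem:opt}, $\mu_n$ is a candidate in the closing round, and $\varphi^*(W)\bl\mu_0\bl\mu^{t-1}$. By Lemma \ref{lem:max}, $\varphi^*(W)$ is $W$-efficient, and it is efficient if $W=E$. Lemma \ref{lem:opt} with $X=\emptyset$ gives $\mu_0\bl\mu$ for every individually rational matching $\mu$ with $J(\mu)=\emptyset$. This covers every dynamically stable matching. It also covers $\varphi^*(\emptyset)$, which therefore equals $\mu_0$.

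(ii) Apply Lemmas \ref{lem:adm} and \ref{lem:dom} to the tiers of the problem.

(iii) Applied to the partition with one class, the same lemmas show that the outcome of $TREADA$ is $W$-dominant. By (ii) it equals $\varphi^*(W)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Fix a problem on the domain. We first show that, for $e\in W$,
\begin{equation}\label{eq:neutral}
e\in D(\varphi^*(W))\iff e\in D(\varphi^*(W\setminus\{e\})).
\end{equation}
If $e\notin D(\mu)$, the definition shows that $\mu$ is $W$-dominant exactly when it is $(W\setminus\{e\})$-dominant. So if $e$ is not desired at one of the two matchings in \eqref{eq:neutral}, they coincide by Theorem \ref{thm:main}(ii). This proves \eqref{eq:neutral}. Thus $\varphi^*$ has safe waivers, and it is constrained-efficient by Theorem \ref{thm:main}(i).

Let $\varphi$ have both properties. We prove $\varphi(W)=\varphi^*(W)$ by induction on $|W|$. Let $e\in J(\varphi(W))$; there is no such pair if $W=\emptyset$. Then $e\in W\cap D(\varphi(W))$. Safety and the induction hypothesis give $e\in D(\varphi^*(W\setminus\{e\}))$, so $e\in D(\varphi^*(W))$ by \eqref{eq:neutral}. Hence
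\[
J(\varphi(W))\subseteq W\cap D(\varphi^*(W)),
\]
and $W$-dominance gives $\varphi^*(W)\bl\varphi(W)$. Since $\varphi^*(W)$ is $W$-stable and $\varphi(W)$ is $W$-efficient, they are equal.
\end{proof}

To prove Theorem \ref{thm:exact}, we extract from each exchange a teacher with simple behavior.

\begin{lemma}\label{lem:type}
Let $\mathcal D$ be closed under truncation, and let $(x,Y)$ be an exchange. Then $\mathcal D$ contains $\langle\{s\},\emptyset\rangle$ for each $s\in Y\cup\{x\}$. It also contains a function $\widehat C$ such that, for some set $K$ disjoint from $Y\cup\{x\}$ and all $A\subseteq S$:
\begin{enumerate}
\item[(a)] $A\cap(K\cup\{x\})\subseteq\widehat C(A)\subseteq K\cup Y\cup\{x\}$;
\item[(b)] $\widehat C(A)=K\cup\{x\}$ if $K\cup\{x\}\subseteq A$;
\item[(c)] $\widehat C(A)=A\cap(K\cup Y)$ if $x\notin A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the exchange arise from $C'$ and $B$. By consistency $x\in C'(B\cup\{x\})$, so $C'(B\cup\{x\})=K\cup\{x\}$ with $K\subseteq B\setminus Y$. Put $\widehat C(A)=C'(A\cap(K\cup Y\cup\{x\}))$, which is obtained from $C'$ by successive truncations. Comparison with the menu $B\cup\{x\}$ gives (a) by substitutability and (b) by consistency. Comparison with the menu $B$ gives (c) by substitutability. Each $s\in Y\cup\{x\}$ is acceptable under $\widehat C$, and truncating all other schools gives $\langle\{s\},\emptyset\rangle$.
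\end{proof}

A \textbf{teacher of type $(x,Y)$} has this choice function and has tenure exactly at the schools of $K$. We call $x$ her \emph{first school} and the members of $Y$ her \emph{fallback schools}. By (a), she holds $K$ throughout the runs below and at every dynamically rational matching. Apart from $K$, she proposes to $x$ alone until it rejects her, and from then on to all fallback schools that have not rejected her.

In the following constructions, teachers who want only one school have no tenure. The quota of a school is its number of tenured teachers plus a stated number of \emph{open seats}. Schools that are not mentioned have one open seat and arbitrary priorities, and play no role.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
(i) Theorem \ref{thm:main} shows that (a) implies (b), and Lemma \ref{lem:max} shows that (b) implies (c). If a school $s$ has a vacant seat at $\mu$ and $(i,s)\in D(\mu)$, then the matching $C(\mu\cup\{(i,s)\})$ dominates $\mu$. So (c) implies (d).

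Suppose (a) fails. Take a fork $(x,\{y,z\})$ with a returning branch, and name the branches so that the distance from $y$ to $x$ is at most the distance from $z$ to $x$. Let
\[
y=s_1\to s_2\to\dots\to s_m=x
\]
be a shortest path. Then $m\geq2$, and $z$ is not on the path. For $j<m$, let $a_j$ and $b_j$ be teachers of type $(s_j,\{s_{j+1}\})$. Let $a_m$ and $b_m$ be of type $(s_m,\{s_1,z\})$. Add a teacher $k$ who wants only $s_1$ and a teacher $d$ who wants only $z$. Each $s_j$ has two open seats, and $z$ has one. The priorities are
\[
>_{s_1}:\ a_m,b_m,k,b_1,a_1\qquad >_{s_j}:\ a_{j-1},b_{j-1},b_j,a_j\ \ (j\geq2)\qquad >_z:\ b_m,d,a_m .
\]
The rejections in the $TRDA$ run are exactly the following.
\begin{itemize}
\item At step $j$, for $1\leq j\leq m$, school $s_j$ rejects $a_j$.
\item At step $m+1$, teacher $a_m$ proposes to $s_1$ and $z$. School $s_1$ rejects $b_1$, and $z$ rejects $a_m$.
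\item At step $m+j$, for $2\leq j\leq m$, school $s_j$ rejects $b_j$.
\item At step $2m+1$, teacher $b_m$ proposes to $s_1$ and $z$. School $s_1$ rejects $k$, and $z$ rejects $d$.
\end{itemize}
Teachers $k$ and $d$ were held from step 1, so $(k,s_1)$ and $(d,z)$ are interrupter pairs. With full consent, $TREADA$ deletes both. The next run has no rejection and leaves the open seat at $z$ vacant, although $d$ desires it. So (d) fails.

\medskip
(ii) Sufficiency is Theorem \ref{thm:unique}. For necessity, let $(x,\{y,z\})$ be a fork with two returning branches. Fix a simple path from $y$ to $x$ and one from $z$ to $x$; they may overlap. For each arc $u\to v$ of each path, introduce a \emph{path teacher} of type $(u,\{v\})$. An arc on both paths gives two teachers. Let $N$ be the number of path teachers, and let $b_1,b_2$ be those of the last arcs of the two paths. Add a teacher $a$ of type $(x,\{y,z\})$, and teachers $k_1,k_2$ who want only $x$.

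A school $s\neq x$ that lies on $n_s\geq1$ of the two paths is the first school of exactly $n_s$ teachers and a fallback school of exactly $n_s$ teachers. Give it $n_s$ open seats, and put the latter teachers at the top of $>_s$. These schools have $N$ open seats in total. Give $x$ two open seats and the priority
\[
>_x:\ b_1,b_2,k_1,k_2,a .
\]
Put $e_1=(k_1,x)$ and $e_2=(k_2,x)$.

\smallskip
\noindent\textbf{Claim.} \emph{If $W\subseteq\{e_1,e_2\}$ and $\mu$ is a $W$-stable matching that contains $e_1$ or $e_2$, then $(a,x)\in\mu$.}

By Lemma \ref{lem:type}(c), a teacher who does not hold her first school holds or desires each of her fallback schools $v$. She is among the first $q_v$ teachers in $\gg_v$. If she desired $v$, then $\mu$ would be wasteful or would have a justified claim outside $W$. So she holds all her fallback schools.

Suppose $(a,x)\notin\mu$. Then $a$ occupies two of the $N$ open seats mentioned above. Each of the $N-2$ path teachers other than $b_1,b_2$ occupies at least one more. No seat remains for $b_1$ or $b_2$ at her first school, so both hold $x$. They fill its open seats, and $\mu$ contains neither $e_1$ nor $e_2$. This proves the Claim.

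\smallskip
Let $\{h,h'\}=\{1,2\}$. Let $\nu_h$ give $a$ and every path teacher her tenured schools and her first school, give $x$ to $k_h$, and leave $k_{h'}$ unassigned. Then $D(\nu_h)=\{e_{h'}\}$, and $\nu_h$ is $\{e_{h'}\}$-stable.

Let $\mu$ be any $\{e_{h'}\}$-stable matching. If $e_{h'}\in\mu$, then by the Claim $k_{h'}$ and $a$ fill the open seats of $x$, and $e_h$ is a justified claim that has not been waived. So $e_{h'}\in D(\mu)$, and $\nu_h\bl\mu$ by Lemma \ref{lem:D}. Thus $\nu_h$ is the only $\{e_{h'}\}$-efficient matching.

Now suppose $\varphi$ is constrained-efficient and has safe waivers, and take $W=\{e_1,e_2\}$. For each $h$ we have $\varphi(W\setminus\{e_h\})=\nu_h$, at which $e_h$ is not desired. By safety, $e_h\notin D(\varphi(W))$, which means that $e_h\in\varphi(W)$. By the Claim, $k_1$, $k_2$, and $a$ all hold $x$ under $\varphi(W)$. But $x$ has only two open seats.
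\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
The matching $\mu_\emptyset$ is computable in polynomial time, and a dominating matching certifies its inefficiency. So the problem is in coNP.

Given a graph of maximum degree at most three and an integer $\kappa$, it is NP-complete to decide whether the graph has a vertex cover of size at most $\kappa$ \citep{gjs1976}. Let the graph have vertex set $V$ and edges $f_1,\dots,f_m$, where $m\geq1$ and $1\leq\kappa\leq|V|$. Create a school $s_0$ with quota $\kappa$, a school $f_j$ with quota $2$ for each edge, and schools $c_1,\dots,c_{m+\kappa-1}$ with quota $1$. Nobody has tenure. Each teacher $i$ has a choice function $\langle U_i,Y_i\rangle$, as follows.
\begin{itemize}
\item Each vertex $v$ is a teacher. Here $U_v=\{s_0\}$, and $Y_v$ is the set of edges at $v$.
\item There are teachers $g_1,\dots,g_{m+\kappa}$. The set $U_{g_j}$ consists of $c_{j-1}$ (if $j>1$) and $f_j$ (if $j\leq m$). The set $Y_{g_j}$ consists of $c_j$ (if $j<m+\kappa$) and $s_0$ (if $j>m$).
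\item There are teachers $d_1,\dots,d_\kappa$ with $U_{d_j}=\{s_0\}$ and $Y_{d_j}=\emptyset$.
\end{itemize}
No teacher has more than four acceptable schools. Each school $s$ belongs to $Y_i$ for exactly $q_s$ teachers $i$, and we put these teachers at the top of $>_s$. At $s_0$, the teachers $d_1,\dots,d_\kappa$ come next. The remaining priorities are arbitrary.

In the $TRDA$ run, no teacher $i$ is rejected by a school in $Y_i$. At step 1, school $s_0$ rejects every vertex. The vertices then fill the edge schools, so $f_1$ rejects $g_1$. Once a school in $U_{g_j}$ has rejected $g_j$, she proposes to all of $Y_{g_j}$. If $j<m+\kappa$, school $c_j$ then rejects $g_{j+1}$. So eventually every teacher $i$ holds $Y_i$. This fills all seats, and hence $\mu_\emptyset(i)=Y_i$ for every $i$.

Suppose $V'$ is a vertex cover with $|V'|\leq\kappa$. Assign $U_i$ to each $i\in V'\cup\{g_1,\dots,g_{m+\kappa}\}$, and $Y_i$ to every other teacher. School $s_0$ receives $V'$, school $c_j$ receives $g_{j+1}$, and school $f_j$ receives $g_j$ and at most one vertex. This is a matching, and it dominates $\mu_\emptyset$.

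Conversely, suppose $\nu$ dominates $\mu_\emptyset$. Say that $i$ \emph{moves} if $Y_i\not\subseteq\nu(i)$. Since $\nu(i)=C_i(\nu(i)\cup Y_i)$, a teacher who moves has $\nu(i)=U_i$. Someone moves, because $\mu_\emptyset$ fills all seats and $\nu\neq\mu_\emptyset$. If $i$ moves and $s\in U_i$, the quota of $s$ forces some teacher $i'$ with $s\in Y_{i'}$ to move. Therefore:
\begin{enumerate}
\item[(1)] if $g_{j+1}$ moves, so does $g_j$;
\item[(2)] if $g_j$ moves and $j\leq m$, so does an endpoint of $f_j$;
\item[(3)] if a vertex moves, so does some $g_j$ with $j>m$.
\end{enumerate}
The teachers $d_j$ never move, so by (1) and (2) some vertex moves. By (3) and (1), all of $g_1,\dots,g_m$ move. By (2), the vertices that move form a cover. They all hold $s_0$, so there are at most $\kappa$ of them.

Thus $\mu_\emptyset$ is inefficient exactly when a cover of size at most $\kappa$ exists. For the last assertion of the theorem, an efficient matching $\nu\bl\mu_\emptyset$ equals $\mu_\emptyset$ if and only if $\mu_\emptyset$ is efficient.
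\end{proof}

\end{document}
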